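\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{Climbing with Exact Gradients: The Sharp Step-Size Condition for Gradient Descent under One-Sided H\"older Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under one-sided H\"older regularity with exponent $\alpha\in(0,1)$, gradient descent with nonsummable step sizes $\eta_k$ is known to approach stationarity on coercive objectives if $\sum_k\eta_k^q<\infty$, where $q=(1+\alpha)/(1-\alpha)$. We prove that this condition is necessary, even if the full gradient is H\"older continuous. First, we construct one coercive function on the plane that defeats every bounded schedule with $\sum_k\eta_k^q=\infty$: from a suitable initial point, the iterates stay bounded, their values oscillate, and they accumulate at a nonstationary point. For vanishing steps this is impossible in dimension one. Second, we construct one coercive function on $\R^{13}$ on which the same failure occurs from \emph{almost every} initial point, for every such schedule with $\eta_k\to0$ and $\eta_{k+1}/\eta_k\to1$. This covers $\eta_k=\eta_0(k+1)^{-p}$ for all $\eta_0>0$ and all $0<p\le1/q$. The gradients are exact, and the iterates climb through discretization error alone. As a consequence, no bounded pre-specified schedule has both the $K^{-\alpha/(1+\alpha)}$ best-iterate rate and last-iterate stationarity, whereas the adaptive H\"older step has both.
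\end{abstract}

\section{Introduction}

Consider gradient descent with a schedule of positive step sizes fixed in advance,
\begin{equation}\label{eq:gd}
x_{k+1}=x_k-\eta_kg_k,\qquad g_k:=\nabla F(x_k).
\end{equation}
If $F$ is coercive and $\nabla F$ is Lipschitz, all sufficiently small steps decrease $F$. The conditions $\eta_k\to0$ and $\sum\eta_k=\infty$ then give $g_k\to0$, however slowly the steps decay.

A weaker model is the one-sided H\"older condition
\begin{equation}\label{eq:osh}
\ip{\nabla F(x)-\nabla F(y)}{x-y}\le c_\alpha|x-y|^{1+\alpha},\qquad 0<\alpha<1.
\end{equation}
Here no fixed step size guarantees descent. Ahmadova \cite[Theorem 4]{A} proved that bounded iterates still satisfy $g_k\to0$ if
\begin{equation}\label{eq:sum}
\sum_k\eta_k=\infty\quad\text{and}\quad\sum_k\eta_k^q<\infty,\qquad q:=\frac{1+\alpha}{1-\alpha}.
\end{equation}
For $\eta_k=\eta_0(k+1)^{-p}$ this means $1/q<p\le1$. Ahmadova and Huseynov \cite[Appendix B]{AH} observe that the resulting best-iterate exponent $(1-p)/2$ reaches $\alpha/(1+\alpha)$ only at the excluded endpoint. This motivates their adaptive step $\eta_k\asymp|g_k|^{(1-\alpha)/\alpha}$, which attains that exponent.

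It is not evident that the second condition in \eqref{eq:sum} is needed. Its role is to sum the possible increases of $F$. To exploit its failure, the iterates would have to turn many tiny overshoots into a rise of fixed height, and do so infinitely often in a bounded region. There is no noise to steer them, and the same objective must serve at every scale of the step size. We show that all of this can happen, and that it can be the typical behavior.

\paragraph{Contributions.}
For every $\alpha\in(0,1)$ we prove the following.
\begin{enumerate}[leftmargin=1.5em]
\item \textbf{An exact condition on the schedule.}
Among bounded schedules, monotone or not, \eqref{eq:sum} is necessary and sufficient for $g_k\to0$ on all coercive objectives satisfying \eqref{eq:osh}. A single planar objective defeats every bounded schedule with $\sum\eta_k^q=\infty$.
\item \textbf{Failure from almost every initial point.}
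On a single objective in dimension $13$, every vanishing schedule with $\eta_{k+1}/\eta_k\to1$ and $\sum\eta_k^q=\infty$ fails from almost every initial point.
\item \textbf{A separation between adaptive and pre-specified steps.}
No bounded schedule matches both the best-iterate rate and the last-iterate convergence of the adaptive step, even if $\alpha$ and $c_\alpha$ are known.
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:background} collects tools, and Section~\ref{sec:main} states the results and explains the constructions. Appendix~\ref{app:proofs} contains the proofs.

\section{Related work}\label{sec:related}

\paragraph{Diminishing and adaptive steps.}
The sufficiency of \eqref{eq:sum} is due to \cite{A}. Steps proportional to $|g_k|^{(1-\alpha)/\alpha}$ are analyzed under full H\"older continuity in \cite{Y,BGPS} and under \eqref{eq:osh} in \cite{AH}. These upper bounds leave the range $\sum\eta_k^q=\infty$ undecided.

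\paragraph{Critical curves.}
If the critical values of $F$ have empty interior, the ODE method needs no power summability \cite{B,BPR}. A counterexample with vanishing steps must therefore violate Sard's theorem, as does Whitney's function, which is nonconstant on an arc of critical points \cite{W35}. Such functions on snowflake-type arcs are classical \cite{No}. Hurley \cite{H} gave a gradient flow with nonstationary chain recurrent points. Chains may use freely chosen perturbations, whereas an orbit of \eqref{eq:gd} has no freedom after $x_0$.

\paragraph{Counterexamples for first-order methods.}
The closest construction is that of R\'ios-Zertuche \cite[Section 3]{RZ}. There, one subgradient sequence, designed together with a nonsmooth Lipschitz function, climbs a fractal critical arc and returns along a descending path. Our planar example borrows this layout. The new features are a H\"older continuous gradient, the exact summability threshold, and an objective that does not depend on the schedule. Other nonsmooth failures appear in \cite{DD}. The examples of Patel and Berahas \cite{PB} have locally Lipschitz gradients and unbounded iterates. We know of no earlier $C^1$ example in which bounded iterates of \eqref{eq:gd} with vanishing nonsummable steps have a nonstationary accumulation point.

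\paragraph{Proof techniques.}
Building orbits backward and passing to a limit is used in \cite{JO} to study reachability. Programming a computation into gradient steps appears in \cite{CRW,We}. We also use the spirals of Nash \cite{Na}, the classical cubic relaxation oscillator, and the argument from saddle avoidance that preimages of null sets are null; see \cite{MB}.

\section{Background}\label{sec:background}

Fix $\alpha\in(0,1)$. We write $|\cdot|$ for the Euclidean norm, and $C^{1,\alpha}$ for the functions whose gradient is globally $\alpha$-H\"older. These functions satisfy \eqref{eq:osh}. Positive constants $c,C$ may change between occurrences, and $A\asymp B$ means $cB\le A\le CB$.

\subsection{Descent estimates}

The first lemma is standard; part (a) is essentially in \cite{A}.

\begin{lemma}[Descent and stationarity]\label{lem:basic}
Let $F\in C^1(\R^d)$ and let $(x_k)$ satisfy \eqref{eq:gd}.
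\begin{enumerate}[label=(\alph*)]
\item Under \eqref{eq:osh}, $F(x_{k+1})\le F(x_k)-\frac12\eta_k|g_k|^2+C\eta_k^q$, where $C=C(\alpha,c_\alpha)$.
\item Suppose that $\eta_k\to0$, $\sum\eta_k=\infty$, and $(x_k)$ is bounded. If $F(x_k)$ converges, or if $d=1$, then $g_k\to0$.
\end{enumerate}
\end{lemma}

\subsection{Extension and approximation}

We use two theorems of Whitney \cite{W34}.

\emph{Extension} (in the form of \cite[Chapter VI]{St}). Let $X\subset\R^d$ be compact, and let $F:X\to\R$ and $g:X\to\R^d$ satisfy, for all $x,x'\in X$,
\begin{equation}\label{eq:whitney}
|g(x)-g(x')|\le C|x-x'|^\alpha,\qquad
|F(x')-F(x)-\ip{g(x)}{x'-x}|\le C|x-x'|^{1+\alpha}.
\end{equation}
Then $F$ has a compactly supported $C^{1,\alpha}$ extension that is smooth off $X$ and has gradient $g$ on $X$.

\emph{Approximation.} Let $\Omega$ be open, $F_0\in C^2(\Omega)$, and $e:\Omega\to(0,\infty)$ continuous. There is a real-analytic $F$ on $\Omega$ with $|\nabla^j(F-F_0)|\le e$ for $j=0,1,2$.

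We also use an elementary criterion. If $V\in C^2(\Omega)$ and
\begin{equation}\label{eq:reg}
|\nabla^jV(x)|\le A\dist(x,\Omega^c)^{1+\alpha-j},\qquad j=0,1,2,
\end{equation}
then $V$, extended by zero, is in $C^{1,\alpha}$ with H\"older constant at most $CA$. To see this, use $j=2$ when $|x-x'|\le\frac12\dist(x,\Omega^c)$ and $j=1$ otherwise.

\subsection{The snowflake}\label{sec:snow}

Define $\phi\in(0,\pi/4)$ by $2\cos\phi=2^{1/(1+\alpha)}$. A closed isosceles triangle with base angles $\phi$ contains two similar triangles whose bases are its legs. These \emph{children} meet only at the apex of the parent.

Erect three such triangles outward on the sides of a unit equilateral triangle, and label them cyclically by $[0,1]$, $[1,2]$, $[2,3]$. Label children, in order, by the halves of the parent's interval. This gives a triangle $\mathcal T_I$ for every dyadic interval $I\subset[0,3]$ of length $|I|\le1$. Its base has length $\ell_I:=|I|^{1/(1+\alpha)}$, which is also its diameter.

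Nested triangles define a closed Koch curve $\gamma:\R/3\mathbb Z\to\R^2$ with $\gamma(I)\subset\mathcal T_I$. Let $\Lambda$ be its image. The endpoints of $I$ are mapped to the base vertices of $\mathcal T_I$, and the midpoint $t_I$ is mapped to the apex $p_I$.

\begin{lemma}[Snowflake metric]\label{lem:snow}
With $|t-s|$ measured in $\R/3\mathbb Z$, we have $|\gamma(t)-\gamma(s)|^{1+\alpha}\asymp|t-s|$.
\end{lemma}

\section{Main theory}\label{sec:main}

\begin{theorem}[One planar objective for all schedules]\label{thm:plane}
There are a coercive $F\in C^{1,\alpha}(\R^2)$, a compact set $X$, and constants $c_0,W>0$ with the following property. For every positive sequence $(\eta_k)$ there is an orbit of \eqref{eq:gd} in $X$ such that
\begin{equation}\label{eq:window}
\max_{m\le i<j\le n}\bigl(F(x_j)-F(x_i)\bigr)\ge c_0
\quad\text{and}\quad
\max_{m\le k<n}\ \max\{1,\eta_k\}\,|g_k|\ge\frac16
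\end{equation}
whenever $\sum_{k=m}^{n-1}\min\{\eta_k,1\}^q\ge W$.
\end{theorem}

By Lemma~\ref{lem:basic}(a), a rise of $c_0$ requires a window with $\sum\eta_k^q\ge c_0/C$. For steps at most one, the orbit therefore climbs as often as possible, up to a constant factor.

The exponent $q$ arises as follows. At distance $r=\eta^{1/(1-\alpha)}$ from a critical point the gradient can have size $r^\alpha$, so a step can have length $\eta r^\alpha=r$. Moving this far along $\Lambda$ changes the parameter $t$ by about $r^{1+\alpha}=\eta^q$. We make $F$ affine in $t$ on an arc of $\Lambda$, and attach small sectors from which every step size has a useful move.

\begin{corollary}[Exact condition]\label{cor:iff}
Let $d\ge2$ and let $(\eta_k)$ be positive and bounded. Then $g_k\to0$ for every coercive $F\in C^1(\R^d)$ satisfying \eqref{eq:osh} and every $x_0$ if and only if \eqref{eq:sum} holds. The same is true for the coercive functions in $C^{1,\alpha}(\R^d)$.
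\end{corollary}

Lemma~\ref{lem:basic}(b) shows that Theorem~\ref{thm:plane} has no one-dimensional analogue. The initial point in that theorem depends on the whole schedule, so one might hope that random initialization avoids the failure. The next result rules this out.

\begin{theorem}[Failure from almost every initial point]\label{thm:ae}
There are a coercive $F\in C^{1,\alpha}(\R^{13})$ and $c_1>0$ with the following property. Suppose that
\begin{equation}\label{eq:slow}
\eta_k\to0,\qquad \eta_{k+1}/\eta_k\to1,\qquad \sum_k\eta_k^q=\infty.
\end{equation}
Then, for Lebesgue-almost every $x_0$, the iterates \eqref{eq:gd} are bounded, $F(x_k)$ does not converge, and
\[
\limsup_{k\to\infty}|\nabla F(x_k)|\ge c_1.
\]
\end{theorem}

On this objective, polynomial schedules $\eta_0(k+1)^{-p}$ have a sharp transition for every $\eta_0>0$. If $1/q<p\le1$, then $g_k\to0$ from every initial point. If $0<p\le1/q$, then $g_k\to0$ only from a null set.

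The objective measures the step size by itself. Gradient descent on a multiple of $|v|^{1+\alpha}$ settles into an oscillation whose amplitude is proportional to $\eta_k^{1/(1-\alpha)}$. A second coordinate turns this oscillation into a clock of period four. In one phase, a desired displacement of a point $y\in\R^2$ is written into eight register coordinates. In the next phase it is applied to $y$. This drives $y$ around $\Lambda$, advancing its parameter by about $\eta_k^q$ per period. The position of $y$ slowly tilts a double well in the last coordinate, which must repeatedly fall from one well to the other.

Finally, let $\mathcal P$ be the class of pairs $(F,x_0)$ such that $F\in C^1(\R^2)$ is coercive, \eqref{eq:osh} holds with $c_\alpha=1$, and $F(x_0)-\inf F\le1$.

\begin{corollary}[Adaptive versus pre-specified steps]\label{cor:gap}
The adaptive rule of \cite[Theorem 1]{AH} has both of the following properties. No bounded pre-specified schedule has both.
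\begin{enumerate}[label=(\roman*)]
\item $\min_{k<K}|g_k|=O(K^{-\alpha/(1+\alpha)})$, uniformly on $\mathcal P$.
\item $g_k\to0$ for every pair in $\mathcal P$.
\end{enumerate}
\end{corollary}

\section{Conclusion}

\paragraph{Discussion.}
The range $p>(1-\alpha)/(1+\alpha)$ in \cite{A,AH} cannot be enlarged, even by its endpoint. This remains true under coercivity, full H\"older continuity of the gradient, fixed dimension, and random initialization. The advantage of the adaptive step over diminishing schedules is therefore not an artifact of their analysis.

\paragraph{Limitations.}
The objectives violate Sard's theorem, so the examples say nothing about semialgebraic losses. They concern the last iterate, and $\liminf|g_k|=0$ still holds in Theorem~\ref{thm:ae}. We have not minimized the dimension in that theorem, and we do not know whether it holds in the plane.

\appendix
\section{Proofs}\label{app:proofs}

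\subsection{Proof of Lemma~\ref{lem:basic}}

Integrating \eqref{eq:osh} along the step gives
\[
F(x_{k+1})-F(x_k)\le-\eta_k|g_k|^2+\frac{c_\alpha}{1+\alpha}\bigl(\eta_k|g_k|^2\bigr)^{(1+\alpha)/2}\eta_k^{(1+\alpha)/2}.
\]
Young's inequality yields (a).

For (b), suppose that $\bar x$ is an accumulation point with $\bar g=\nabla F(\bar x)\ne0$. Choose a ball $B(\bar x,\eps)$ on which $|\nabla F-\bar g|\le|\bar g|/4$. A step from this ball lowers $\ip{\bar g}{x}$ by at least $\frac34\eta_k|\bar g|^2$, so the orbit leaves the ball after every visit. A step within the ball lowers $F$ by at least $|\bar g|/4$ times its length, and step lengths tend to zero. Hence $F$ drops by at least $\eps|\bar g|/8$ on arbitrarily late stretches, and $F(x_k)$ does not converge.

If $d=1$, assume $\bar g>0$. The orbit leaves the ball to the left. Once steps are shorter than $\eps/2$, it can never again exceed $\bar x-\eps/2$, which is a contradiction.\qed

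\subsection{Proof of Lemma~\ref{lem:snow}}

If two convex polygons meet only in a common vertex $e$, then points $x,x'$ in the respective polygons satisfy
\begin{equation}\label{eq:corner}
|x-x'|\ge c\bigl(|x-e|+|e-x'|\bigr),
\end{equation}
where $c$ depends only on the angle between the polygons.

Any $s,t$ lie in the union of two adjacent dyadic intervals of length comparable to $|t-s|$. This gives the upper bound.

For the lower bound, first let $s$ be an endpoint of a dyadic interval containing $t\neq s$, and take the smallest such interval $J$. Then $\gamma(t)$ lies in the child of $\mathcal T_J$ away from $\gamma(s)$, so $|\gamma(t)-\gamma(s)|\ge\ell_J/2$. In general, $s$ and $t$ lie in two sibling intervals or in two of the three initial intervals. Apply \eqref{eq:corner} to the two triangles, and apply the first case at the common endpoint.\qed

\subsection{Proof of Theorem~\ref{thm:plane}}

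Put $\Gamma=\gamma([0,2])$, $\mathsf a=\gamma(0)$ and $\mathsf b=\gamma(2)$. Let $\Sigma$ be the square with diagonal $\mathsf{ab}$. Choose coordinates $x=(x^1,x^2)$ in which $\Sigma=[0,h]^2$, $\mathsf b=(0,0)$ and $\mathsf a=(h,h)$, where $h=2^{-1/2}$. Since $\pi/4<\pi/3$, the square meets $\mathcal T_{[0,1]}$ only at $\mathsf a$ and $\mathcal T_{[1,2]}$ only at $\mathsf b$. All dyadic intervals in this proof lie in $[0,2]$.

\medskip\noindent\textbf{Step 1: Cones that cover the plane.}
Let $\mathcal C_I$ be the closed convex cone with vertex $p_I$ spanned by $\mathcal T_I$. Let $\mathcal K_I$ be the closed cone with the same vertex whose directions make an angle of at least $\theta$ with every direction of $\mathcal C_I$. We claim that, for a small fixed $\theta>0$,
\begin{equation}\label{eq:cover}
\bigcup\bigl\{\mathcal K_J:\ J\subset I,\ |J|\ge|I|/4\bigr\}=\R^2\qquad\text{for every }I.
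\end{equation}
By similarity it suffices to treat one $I$. Temporarily place $p_I$ at the origin, with the base horizontal and below it. Then $\mathcal C_I=\{x^2\le-|x^1|\tan\phi\}$, while the cones of the two children lie in the half-planes $\{x^2\ge\pm x^1\tan2\phi\}$. These three cones thus meet only at $p_I$, and they have no common direction. The same holds for a child of $\mathcal T_I$, whose apex is different. So the seven cones $\mathcal C_J$ indexed in \eqref{eq:cover} have neither a common point nor a common direction. If \eqref{eq:cover} failed along a sequence $\theta\to0$, a subsequence of uncovered points would produce one or the other. This proves the claim.

\medskip\noindent\textbf{Step 2: Separated sectors.}
Set $\mathcal S_I=\mathcal K_I\cap\overline B(p_I,\eps\ell_I)$. For a small fixed $\eps\in(0,\frac12]$,
\begin{align}
|x-x'|&\ge c\bigl(|x-p_I|+|p_I-x'|\bigr),&&x\in\mathcal S_I,\ x'\in\Gamma\cup\Sigma,\label{eq:sep1}\\
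|x-x'|&\ge c\bigl(|x-p_I|+|p_I-p_J|+|p_J-x'|\bigr),&&x\in\mathcal S_I,\ x'\in\mathcal S_J,\ I\ne J.\label{eq:sep2}
\end{align}
For $x'\in\mathcal T_I$, \eqref{eq:sep1} follows from the angle $\theta$. Every other $x'\in\Gamma\cup\Sigma$ satisfies $|x'-p_I|\ge c\ell_I$, by Lemma~\ref{lem:snow} and, for the square, \eqref{eq:corner}. This proves \eqref{eq:sep1} with a constant that is uniform over all small $\eps$.

For \eqref{eq:sep2}, assume $|J|\le|I|$. Then $|t_I-t_J|\ge|J|/2$, so $|x'-p_J|\le C\eps|p_I-p_J|$. Apply \eqref{eq:sep1} to $x$ and $p_J$, and take $\eps$ small.

\medskip\noindent\textbf{Step 3: The objective.}
Let $M\ge1$ be a constant to be fixed in Step 4. Define $f$ on $[0,h]$ by $f(0)=0$ and $f'(s)=M\min\{s,h-s\}^\alpha$. On the compact set $X=\Gamma\cup\Sigma\cup\bigcup_I\mathcal S_I$, prescribe
\[
F(x)=
\begin{cases}
(2-t)f(h),&x=\gamma(t)\in\Gamma,\\
f(x^1)+f(x^2),&x\in\Sigma,\\
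F(p_I)-\frac{M}{1+\alpha}|x-p_I|^{1+\alpha},&x\in\mathcal S_I.
\end{cases}
\]
Prescribe $g=0$ on $\Gamma$, and let $g$ be the gradient of the displayed formula on the other pieces. The prescriptions agree where pieces meet.

Condition \eqref{eq:whitney} holds within each piece with a uniform constant; on $\Gamma$ this is Lemma~\ref{lem:snow}. By \eqref{eq:corner}, \eqref{eq:sep1} and \eqref{eq:sep2}, any $x,x'\in X$ are joined by a chain of at most three links, of total length at most $C|x-x'|$, in which each link has both ends in one piece. Summing along the chain gives \eqref{eq:whitney} on $X$. Extend $F$, and add a smooth function that vanishes near $X$ and equals $|x|^{1+\alpha}$ near infinity. The result is coercive and in $C^{1,\alpha}$.

\medskip\noindent\textbf{Step 4: One backward step.}
On the disjoint union $X'=\Sigma\cup\bigcup_I\mathcal S_I$, define $\Psi:X'\to[0,4]$ by
\[
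\Psi(x)=t_I-|x-p_I|^{1+\alpha}\ \text{ on }\mathcal S_I,\qquad \Psi(x)=2+x^1+x^2\ \text{ on }\Sigma.
\]
By Lemma~\ref{lem:snow}, there is $C_1\ge2$ such that $|y-\gamma(t)|\le2r$ and $|t-t'|\le3r^{1+\alpha}$ imply $|y-\gamma(t')|\le C_1r$. Fix $M\ge C_1+1$ with $(C_1/M)^{1/\alpha}\le\eps/8$. Put $c_0=f(h)$. Fix $\bar r\le h/(4C_1)$ so small that $F$ varies by at most $c_0/2$ on each of the balls of radius $C_1\bar r$ about $\mathsf a$ and $\mathsf b$.

Let $y\in X'$, $\eta>0$ and $r=\min\{\eta^{1/(1-\alpha)},\bar r\}$, so that $\eta\ge r^{1-\alpha}$. We find $x\in X'$ with $x-\eta\nabla F(x)=y$. In all cases but the last, it satisfies
\begin{equation}\label{eq:gain}
\Psi(x)\ge\Psi(y)+\tfrac12r^{1+\alpha}.
\end{equation}

We use two operations. For $y\in\mathcal K_J$, the \emph{radial preimage} is the point $x\in[p_J,y]$ at the distance $s'$ from $p_J$ given by
\[
s'+M\eta s'^\alpha=|y-p_J|.
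\]
If $s'\le\eps\ell_J$, then $x\in\mathcal S_J$ and $x-\eta\nabla F(x)=y$.

A \emph{hop from $t$} is available if $|y-\gamma(t)|\le2r$ and $0\le t\le2-3r^{1+\alpha}$. The interval $[t+r^{1+\alpha},t+3r^{1+\alpha}]$ contains a dyadic interval of length at least $r^{1+\alpha}/2$. By \eqref{eq:cover}, it contains some $J$ with $y\in\mathcal K_J$ and $\ell_J\ge r/8$. Since $|y-p_J|\le C_1r$, the radial preimage has $s'\le(C_1/M)^{1/\alpha}r\le\eps r/8$. Thus $x\in\mathcal S_J$ and $\Psi(x)\ge t+\frac12r^{1+\alpha}$.

There are five cases. When $y\in\mathcal S_I$, write $s=|y-p_I|$.
\begin{enumerate}[leftmargin=1.8em]
\item \emph{$y\in\mathcal S_I$ and $s>r$.} Take the radial preimage in $\mathcal S_I$. Either $s'\le r/2$ or $M\eta s'^\alpha\ge r/2$, and in both cases $s-s'\ge r/2$. Hence $s^{1+\alpha}-s'^{1+\alpha}\ge s^\alpha(s-s')\ge\frac12r^{1+\alpha}$.
\item \emph{$y\in\mathcal S_I$, $s\le r$ and $t_I\le2-3r^{1+\alpha}$.} Hop from $t_I$.
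\item \emph{$y\in\mathcal S_I$, $s\le r$ and $t_I>2-3r^{1+\alpha}$} (an \emph{entry}). Here $|y-\mathsf b|\le C_1r$. The function $\sigma\mapsto\sigma-\eta f'(\sigma)$ is at most $-C_1r$ at $\sigma=r$ and equals $h$ at $\sigma=h$. It therefore takes both values $y^1,y^2$ on $[r,h]$. This gives $x\in\Sigma$ with $\Psi(x)\ge2+2r$.
\item \emph{$y\in\Sigma$ and $y^i\le h-r$ for some $i$.} The same function takes the value $y^j$ on $[y^j,h]$ for each $j$. At $\sigma=y^i+r/2$ it is at most $y^i$, so we can choose $x^i\ge y^i+r/2$.
\item \emph{$y\in\Sigma$ and $y^1,y^2>h-r$} (a \emph{restart}). Here $|y-\mathsf a|\le2r$. Hop from $0$.
\end{enumerate}

\noindent\textbf{Step 5: An infinite orbit.}
For a horizon $K$, set $x_K=\mathsf a$ and use Step 4 to construct $x_{K-1},\dots,x_0$. Let $r_k$ be the value of $r$ used with $\eta_k$. By \eqref{eq:gain}, any consecutive steps with $\sum r_k^{1+\alpha}>8$ include a restart. Put $W=20/\bar r^{1+\alpha}$. A window $[m,n)\subset[0,K)$ as in the theorem has $\sum r_k^{1+\alpha}\ge20$, and each term is at most one. It therefore contains two consecutive restarts $k_1>k_3$, with exactly one entry $k_2$ between them.

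The point $x_{k_2+1}$ is within $C_1\bar r$ of $\mathsf b$, and the later point $x_{k_1+1}$ is within $C_1\bar r$ of $\mathsf a$. Since $F(\mathsf a)-F(\mathsf b)=2c_0$, the first inequality of \eqref{eq:window} holds.

The points $x_{k_3+1},\dots,x_{k_2}$ lie in $\Sigma$, with $x^1_{k_3+1}>3h/4$ and $x^1_{k_2+1}\le h/4$. So one of them satisfies $x_k^1\ge h/2>x_{k+1}^1$. If $x_k^1\le3h/4$, then $|g_k|\ge f'(x_k^1)\ge h/4$. Otherwise $\eta_k|g_k|\ge h/4$. As $h/4>1/6$, the second inequality holds.

Finally, let $K\to\infty$ and take a limit point of the initial points in $X$. Each iterate depends continuously on $x_0$, and \eqref{eq:window} is a closed condition for each window. The limiting orbit has all the required properties.\qed

\subsection{Two lemmas for Theorem~\ref{thm:ae}}

We first need a potential that attracts almost every point to $\Lambda$.

\begin{lemma}[A valley along the snowflake]\label{lem:valley}
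There are a point $y_*\notin\Lambda$ and a nonnegative $D\in C^{1,\alpha}(\R^2)\cap C^2(\R^2\setminus\Lambda)$ such that $\Delta:=D^{1/(1+\alpha)}$ satisfies, off $\Lambda$,
\[
\Delta\asymp\dist(\cdot,\Lambda),\qquad|\nabla\Delta|\le C,\qquad|\nabla^2\Delta|\le C/\Delta.
\]
Moreover, $|\nabla\Delta|$ has a positive lower bound off $\Lambda$ outside any neighborhood of $y_*$. Up to additive constants, $D=-|y-y_*|^2$ near $y_*$ and $D=|y|^{1+\alpha}$ near infinity.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:snow}, $\Lambda$ is a Jordan curve, and any two of its points bound an arc whose diameter is at most $C$ times their distance. By Ahlfors' theorem (\cite{Ah}, \cite[Chapter 5]{Po}), a conformal map $f$ from the unit disc onto the interior of such a curve extends to a quasiconformal homeomorphism of the plane. The same holds for the exteriors, with $f(\infty)=\infty$. Such homeomorphisms are quasisymmetric \cite[Chapter 3]{AIM}: for some $\nu\in(0,1]$,
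\[
\frac{|f(z)-f(z')|}{|f(z)-f(z'')|}\le C\max\{\tau^\nu,\tau^{1/\nu}\},\qquad\tau=\frac{|z-z'|}{|z-z''|}.
\]
Let $y_*=f(0)$ for the interior map. Treat each component in the coordinates $\varphi(s+i\theta)=f(e^{\mp(s+i\theta)})$, $s>0$, and put $d(s,\theta)=s|\varphi'(s+i\theta)|$.

For $s\le1$, apply Koebe's distortion estimates \cite[Chapter 1]{Po} on the disc of radius $s$ about $s+i\theta$. They give $|\varphi^{(j+1)}|\le Cs^{-j}|\varphi'|$ for $j=1,2$, and $d\asymp|\varphi(s+i\theta)-\varphi(s/2+i\theta)|$. Quasisymmetry then gives
\[
d\asymp\dist(\varphi(s+i\theta),\Lambda)\asymp|\varphi(s+i\theta)-\varphi(i\theta)|,
\qquad d(t,\theta)\le C(t/s)^\nu d(s,\theta)\quad(t\le s).
\]
Fix $n>2/\nu$ and set $\mathcal I(s,\theta)=\int_0^sd(t,\theta)^n\,dt/t$. Since $|\partial_\theta^j(d^n)|\le Ct^{-j}d^n$ at $(t,\theta)$ for $t\le1$ and $j\le2$, we may differentiate twice under the integral. For $s\le1$ we obtain
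\[
\mathcal I\asymp d^n,\qquad\partial_s\mathcal I=d^n/s,\qquad|\nabla^j_{s,\theta}\mathcal I|\le Cs^{-j}d^n.
\]
Because $|\varphi'|=d/s$, the function $\mathcal I^{1/n}$ has, in the variable $y=\varphi$, a gradient of norm $\asymp1$ and a Hessian of norm $O(1/d)$ on this region.

Let $D_\infty$ be $-|y-y_*|^2$ in the interior and $|y|^{1+\alpha}$ in the exterior. There is $s_1\ge1$ such that $\partial_sD_\infty>0$ for $s\ge s_1$. Take a smooth nondecreasing $\lambda(s)$ that rises from $0$ to $1$ on $[s_1,s_1+1]$, and set
\[
D=(1-\lambda)\mathcal I^{(1+\alpha)/n}+\lambda(D_\infty+C').
\]
For large $C'$ we have $\partial_sD>0$ for all $s>0$. The stated bounds follow from the explicit formulas near $y_*$ and infinity, and from compactness in the intermediate region. Criterion \eqref{eq:reg} gives $D\in C^{1,\alpha}$.
\end{proof}

Call a family of maps $(R_\rho)$ \emph{scale-continuous} if, for every $\eps>0$, there is $\tau>0$ such that
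\[
|\rho-\rho'|+|y-y'|\le\tau\rho\quad\Longrightarrow\quad|R_\rho(y)-R_{\rho'}(y')|\le\eps\rho.
\]
This property is preserved by sums and compositions.

\begin{lemma}[Advancing along the valley]\label{lem:advance}
For every $\kappa\ge1$ there are $\bar\rho>0$ and a scale-continuous family $R_\rho:\R^2\to\R^2$, $0<\rho\le\bar\rho$, such that
\begin{enumerate}[label=(\roman*)]
\item $R_\rho(\gamma(t))=\gamma(t+\rho^{1+\alpha})$;
\item $\Delta(R_\rho y)\le\Delta(y)$ for all $y$, and $R_\rho y\in\Lambda$ if $\Delta(y)\le\kappa\rho$;
\item $b_\rho(y):=R_\rho y-y$ satisfies $|b_\rho|\le C\rho$ and vanishes where $\Delta\ge C\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $\{0<\Delta<\Delta(y_*)/2\}$, the field $-\nabla\Delta/|\nabla\Delta|^2$ is bounded and has derivative $O(1/\Delta)$. Its flow $\Phi(t,y)$ lowers $\Delta$ at unit rate. It therefore reaches a point $\gamma(\mathsf t(y))$ of $\Lambda$ at time $\Delta(y)$, where we stop it.

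Suppose that $\Delta(y)\le A\rho$ for a constant $A$, and that $|y-y'|\le\tau\rho$. Until $\Delta(\Phi(t,y))$ falls to $\eps\rho$, Gronwall's inequality keeps the two trajectories within $e^{CA/\eps}\tau\rho$, provided $\tau$ is small. Afterwards both move by at most $C\eps\rho$. Hence $\Phi(t,\cdot)$ is scale-continuous on $\{\Delta\le A\rho\}$, uniformly in $t$. Also, $\Phi$ is Lipschitz in $t$.

Let $\lambda:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
\[
P_\rho(y)=y+\lambda\Bigl(\frac{\Delta(y)}{\kappa\rho}\Bigr)\bigl[\gamma(\mathsf t(y)+\rho^{1+\alpha})-\gamma(\mathsf t(y))\bigr],\qquad
N_\rho(y)=\Phi\Bigl(\lambda\Bigl(\frac{\Delta(y)}{\kappa'\rho}\Bigr)\Delta(y),\,y\Bigr).
\]
Each map is the identity where its cutoff vanishes. By Lemma~\ref{lem:snow}, $P_\rho$ is scale-continuous and moves points by $O(\rho)$. Choose $\kappa'$ so that it maps $\{\Delta\le2\kappa\rho\}$ into $\{\Delta\le\kappa'\rho\}$. Then $R_\rho=N_\rho\circ P_\rho$ maps the former set into $\Lambda$ and equals $N_\rho$ elsewhere. All the claims follow.
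\end{proof}

\subsection{Proof of Theorem~\ref{thm:ae}}

Put $r_k=\eta_k^{1/(1-\alpha)}$. By \eqref{eq:slow}, $r_{k+1}/r_k\to1$, and both $\sum\eta_k$ and $\sum r_k^{1+\alpha}$ diverge along each residue class modulo $4$. We use the following fact three times:
\begin{equation}\label{eq:extinct}
\text{no positive sequence satisfies } a_{k+1}\le a_k-c\eta_ka_k^\theta\text{ for all large }k,\quad 0<\theta<1.
\end{equation}
Indeed, $a_k^{1-\theta}$ would drop by at least $(1-\theta)c\eta_k$ at each step. The same holds along a residue class.

Steps 1--3 define $F$ in terms of three parameters, chosen in this order: a small $\eps$, a small $\delta$, and a large $M$. The requirements on them appear in the later steps and do not depend on the schedule or the orbit. Constants in $O(\cdot)$ may depend on $\eps$ but not on $\delta$ or $M$. Estimates along an orbit are asserted for all sufficiently large $k$.

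\medskip\noindent\textbf{Step 1: Free steps in the plane.}
Fix a ball $B_*$ about $y_*$ such that $D$ is quadratic on the concentric ball $3B_*$. Outside $B_*$ we have $|\nabla D|\asymp\Delta^\alpha$. A \emph{free step at scale $r$} is a map $S(y)=y-\eta V(y)$ with $\frac12\le\eta/r^{1-\alpha}\le2$ and $|V-\nabla D|\le\frac14|\nabla D|$. It satisfies
\[
D(Sy)\le D(y)-\tfrac34\eta|\nabla D(y)|^2+C\bigl(\eta|\nabla D(y)|\bigr)^{1+\alpha}.
\]
For $y\in B_*$ and small $r$, the last term can be dropped by concavity. Outside $B_*$ it is at most $\frac14\eta|\nabla D|^2$ if $\Delta(y)\ge\kappa_0r$, for a large constant $\kappa_0$. If $\Delta(y)\le\kappa_0r$, then $|Sy-y|\le Cr$. So there is $\kappa\ge1$, depending only on $D$, such that for small $r$
\begin{equation}\label{eq:free}
\begin{aligned}
\Delta(y)\le\kappa r&\ \Longrightarrow\ \Delta(Sy)\le\kappa r,\\
\Delta(y)>\kappa r&\ \Longrightarrow\ D(Sy)\le D(y)-\tfrac12\eta|\nabla D(y)|^2.
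\end{aligned}
\end{equation}
Also $|Sy-y|\le Cr^{1-\alpha}\Delta(y)^\alpha$, so $\Delta(Sy)\ge\Delta(y)/2$ when $\Delta(y)/r$ is large. Take $R_\rho$ and $b_\rho$ from Lemma~\ref{lem:advance} for this $\kappa$, and write $T_\rho(y)=y-\rho^{1-\alpha}\nabla D(y)$.

\medskip\noindent\textbf{Step 2: Encoding a displacement.}
Choose a smooth $\sigma$ supported in $(\frac12,2)$ with $\sum_{j\in\mathbb Z}\sigma(2^{-j}\rho)^2=1$ for all $\rho>0$. Define $\psi_\rho:\R^2\to\mathbb C^4=\R^8$ by the components
\[
\sum_{j\equiv e\ (\mathrm{mod}\ 2)}\sigma(2^{-j}\rho)\,2^j\exp(i2^{-j}y^l),\qquad e\in\{0,1\},\ l\in\{1,2\}.
\]
Each sum has at most one nonzero term. Therefore
\begin{equation}\label{eq:iso}
(\partial_y\psi_\rho)^\top\partial_y\psi_\rho=\mathrm{Id},\qquad|\nabla_{\rho,y}^j\psi|\le C\rho^{1-j}\quad(j\le2).
\end{equation}
Consider
\[
a(\rho,y)=\rho^{-1}\,\partial_y\psi_\rho(T_\rho y)\,b_\rho(T_\rho^2y).
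\]
This function is bounded and vanishes where $\Delta(y)\ge C\rho$. By scale-continuity, its oscillation on the ball of radius $\tau\rho$ about $(\rho,y)$ tends to zero uniformly as $\tau\to0$. Averaging over these balls with a smooth kernel, for a small fixed $\tau$, gives a smooth $A_+$ with $|A_+-a|\le\eps/2$. It also vanishes where $\Delta(y)\ge C\rho$.

Let $A_-(\rho,y)=\psi_\rho(y)/\rho$. Multiply $A_\pm$ by a smooth cutoff that equals one near $\{0\}\times\Lambda$, has compact support, and vanishes if $y\in2B_*$ or $\rho\ge\bar\rho/2$. We then have
\begin{equation}\label{eq:A}
|\nabla^j_{\rho,y}A_\pm|=O(\rho^{-j})\qquad\text{for all }\rho>0\text{ and }j\le2.
\end{equation}

\medskip\noindent\textbf{Step 3: The objective.}
Write $x=(u,z,y,w)\in\R\times\R^9\times\R^2\times\R$. Put $v=u/M$ and $\rho=|v|$. For $\rho>0$, put $Z=z/\rho=(\xi,\zeta)\in\R\times\R^8$.

Let $\chi$ be smooth, zero on $(-\infty,1]$ and one on $[2,\infty)$. Let $\omega$ be smooth with compact support, and equal to one where $|\zeta|\le\sup|A_+|+1$. Choose $N\ge4$ so that the $Z$-gradients of $\chi(\xi)\omega(\zeta)\ip{\zeta}{A_\pm}$ have norm at most $N-4$. Let $\Theta$ be smooth, even and compactly supported, with
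\[
|\Theta'|\le N,\qquad\Theta'(\xi)\ge2\xi\ \text{ on }[0,1],\qquad\Theta'=N\ \text{ on }[1,2N].
\]
Define
\[
G=\sgn(v)\,\Theta(\xi)+\chi(\xi)\,\omega(\zeta)\,\ip{\zeta}{A_{\sgn v}(\rho,y)}.
\]

Lemma~\ref{lem:snow} and Whitney extension give $\mu\in C^{1,\alpha}(\R^2)$, smooth off $\Lambda$, with $\mu(\gamma(t))=\sin(2\pi t/3)$ and $\nabla\mu=0$ on $\Lambda$. After a cutoff near $\Lambda$, we have $|\mu|\le2$ and $|\nabla\mu|\le C|\nabla D|$. Let $m$ be smooth and compactly supported, with $|m'|\le1$ and $m(w)=w$ on $[-2,2]$. Let $U$ be smooth and even, with $U'(w)=w^3-w$ on $[-2,2]$, $U'\ge6$ on $[2,\infty)$, and $U'(w)=w^\alpha$ for large $w$. With $L=1/\delta$, set
\begin{align*}
F_0={}&\frac{2M^2}{1+\alpha}\rho^{1+\alpha}+\frac{L^{1-\alpha}}{1+\alpha}\bigl(L^2\rho^2+|z|^2\bigr)^{(1+\alpha)/2}-\rho^{1+\alpha}G\\
&+D(y)+\delta\bigl(U(w)-m(w)\mu(y)\bigr).
\end{align*}
The functions $\Theta$, $\chi'$ and $\omega$ have compact support. By \eqref{eq:A}, the derivatives of $\rho^{1+\alpha}G$ of order $j\le2$ in $(v,z,y)$ are thus $O(\rho^{1+\alpha-j})$. By \eqref{eq:reg}, this term extends by zero to a $C^{1,\alpha}$ function. Hence $F_0\in C^{1,\alpha}$. Since $G$ is bounded, $F_0$ is coercive for large $M$.

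Let $\Omega=\{u\ne0,\ \xi\ne0,\ y\notin\Lambda\cup\{y_*\}\}$. Its complement is null, because $\Lambda$ has Hausdorff dimension $1+\alpha<2$. By Whitney approximation there is $E$, zero off $\Omega$, such that
\[
F:=F_0+E
\]
is real-analytic on $\Omega$ and, for $j\le2$,
\begin{equation}\label{eq:E}
|\nabla^jE|\le\delta\min\bigl\{\dist(x,\Omega^c)^2,\ (1+|x|)^{-1},\ \rho^\alpha/M,\ \rho^\alpha|\xi|,\ |\nabla D(y)|\bigr\}\quad\text{on }\Omega.
\end{equation}
Since $0\in\Omega^c$, the first two bounds imply \eqref{eq:reg} with $A=\delta$. So $F$ is coercive and in $C^{1,\alpha}(\R^{13})$.

\medskip\noindent\textbf{Step 4: Almost every orbit stays in $\Omega$.}
Fix $\eta>0$. The set $\Omega$ has eight components, determined by the signs of $u$ and $\xi$ and by the side of $\Lambda$ that contains $y$. Each has points where $\nabla^2F\prec\eta^{-1}\mathrm{Id}$: take $|u|$ and $|w|$ large, and take $y$ either near $y_*$ or large. The analytic function $\det(\mathrm{Id}-\eta\nabla^2F)$ therefore vanishes only on a null set. Thus $x\mapsto x-\eta\nabla F(x)$ is a local diffeomorphism off a closed null set, and preimages of null sets under it are null. It follows that almost every orbit stays in $\Omega$ forever. Fix such an orbit.

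\medskip\noindent\textbf{Step 5: The first coordinate measures the step size.}
Differentiating $F$ gives
\[
v_{k+1}=v_k-(2+e_k)\eta_k\sgn(v_k)\rho_k^\alpha,\qquad|e_k|\le\bigl(L^2+O(1)\bigr)/M^2\le1.
\]
Hence $s_k:=\rho_k/r_k>0$ satisfies
\[
s_{k+1}=\frac{r_k}{r_{k+1}}\,\bigl|(2+e_k)s_k^\alpha-s_k\bigr|.
\]
If $s_k\ge s_+:=3^{1/(1-\alpha)}$, then $\rho_{k+1}\le\rho_k-\eta_k\rho_k^\alpha$. By \eqref{eq:extinct}, $s_k\le s_+$ at arbitrarily late times.

For $s\ne1$, the number $s^\alpha$ lies strictly between $s$ and $1$. Therefore $\bigl||2s^\alpha-s|-1\bigr|<|s-1|$. For a small constant $s_->0$, large $M$ and large $k$, this gives three statements.
\begin{itemize}[leftmargin=1.5em]
\item If $s_k\le s_-$, then $2s_k\le s_{k+1}\le1$.
\item If $s_k\in[s_-,s_+]$ and $|s_k-1|\ge\delta/2$, then $|s_k-1|$ decreases by at least a fixed positive amount, by compactness.
\item If $|s_k-1|\le\delta/2$, then $|s_{k+1}-1|\le\delta$.
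\end{itemize}
Consequently $|s_k-1|\le\delta$ for all large $k$, and the sign of $v_k$ then alternates. In particular, $\beta_k:=\eta_k\rho_k^{\alpha-1}$ and $\rho_{k+1}/\rho_k$ are both $1+O(\delta)$.

\medskip\noindent\textbf{Step 6: The clock acquires period four.}
Put $\vartheta_k=(1+|Z_k|^2/L^2)^{(\alpha-1)/2}\le1$. By \eqref{eq:E},
\begin{equation}\label{eq:z}
\frac{z_{k+1}}{\rho_k}=(1-\beta_k\vartheta_k)Z_k+\beta_k\bigl(\nabla_ZG(x_k)+e_k'\bigr),\qquad|e_k'|\le\delta\min\{1,|\xi_k|\}.
\end{equation}
Here $|\nabla_ZG|\le2N-4$ and $|1-\beta_k\vartheta_k|\le1-\vartheta_k/2$. Take $\delta$ small enough that $L\ge24N$. If $|Z_k|\ge24N$, then $\vartheta_k|Z_k|\ge\max\{16N,\frac12|Z_k|^\alpha\}$, and so
\[
|z_{k+1}|\le|z_k|-\tfrac14\rho_k\vartheta_k|Z_k|\le|z_k|-c\eta_k|z_k|^\alpha.
\]
By \eqref{eq:extinct}, $|Z_k|\le24N$ at arbitrarily late times. At such a time $\beta_k\vartheta_k=1+O(\delta)$, whence
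\begin{equation}\label{eq:Z}
Z_{k+1}=\nabla_ZG(x_k)+O(\delta),\qquad|Z_{k+1}|\le2N.
\end{equation}
By induction, \eqref{eq:Z} holds for all large $k$.

While $0<|\xi_k|\le1$, the first component of \eqref{eq:z} gives $|\xi_{k+1}|\ge(2-O(\delta))|\xi_k|$. Once $|\xi_k|\ge1$, \eqref{eq:Z} gives $|\xi_{k+1}-N\sgn(v_k\xi_k)|\le N-3$. So eventually $|\xi_k|\ge3$, and the signs of $(v_k,\xi_k)$ follow the cycle
\[
(+,+)\to(-,+)\to(+,-)\to(-,-)\to(+,+).
\]
Call $k$ a \emph{write time} if the signs are $(+,+)$.

\medskip\noindent\textbf{Step 7: Each period applies the map $R$.}
Define
\[
S_k(y)=y-\eta_k\bigl[\nabla D(y)-\delta m(w_k)\nabla\mu(y)+\nabla_yE(u_k,z_k,y,w_k)\bigr].
\]
The bracket differs from $\nabla D$ by at most $C\delta|\nabla D|$, and its H\"older constant is at most $C$. In particular $S_k$ is a free step. The actual update is
\[
y_{k+1}=S_k(y_k)+\beta_k\rho_k^2\,\chi(\xi_k)\,\omega(\zeta_k)\,\partial_yA_{\sgn v_k}(\rho_k,y_k)^\top\zeta_k.
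\]
Let $k$ be a late write time and $r=r_k$. At times $k-2$ and $k-1$ we have $\chi=0$. Hence $y_k=S_{k-1}S_{k-2}y_{k-2}$, and $\zeta_k=O(\delta)$ by \eqref{eq:Z}. Using \eqref{eq:A} and \eqref{eq:Z}, the next two steps give
\begin{gather*}
y_{k+1}=S_ky_k+O(\delta r),\qquad\zeta_{k+1}=A_+(r,y_k)+O(\delta),\\
y_{k+2}=S_{k+1}S_ky_k+r^2\,\partial_yA_-(r,y_{k+1})^\top A_+(r,y_k)+O(\delta^\alpha r).
\end{gather*}

We compare the middle term of the last line with $b_r(S_{k+1}S_ky_k)$. If $\Delta(y_k)\ge\kappa_1r$, for a large constant $\kappa_1$, both vanish. Otherwise,
\[
y_{k+1}=T_ry_k+O(\delta r),\qquad S_{k+1}S_ky_k=T_r^2y_k+O(\delta^\alpha r),
\]
and the cutoff of Step 2 equals one. The middle term is then $r\,\partial_y\psi_r(T_ry_k)^\top A_+(r,y_k)+O(\delta r)$. By \eqref{eq:iso} and the definition of $a$, it is within $\eps r/2+O(\delta r)$ of $b_r(T_r^2y_k)$. Since $b$ is scale-continuous, for small $\delta$ we obtain in both cases
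\begin{equation}\label{eq:period}
|y_{k+2}-\widehat y_k|\le\eps r_k,\qquad\text{where}\quad\widehat y_k:=R_{r_k}\bigl(S_{k+1}S_kS_{k-1}S_{k-2}\,y_{k-2}\bigr).
\end{equation}
If $y_{k-2}\in B_*$, the four steps stay in $2B_*$, where $A_\pm$ and $b_r$ vanish. In that case $y_{k+2}=\widehat y_k$ exactly.

\medskip\noindent\textbf{Step 8: The planar point is captured.}
We claim that $\widehat y_k\in\Lambda$ at arbitrarily late write times. Suppose not. By \eqref{eq:free} and Lemma~\ref{lem:advance}(ii), all four free steps in \eqref{eq:period} then start where $\Delta>\kappa r_k$. Hence
\[
D(\widehat y_k)\le D(y_{k-2})-\tfrac13\eta_k|\nabla D(y_{k-2})|^2.
\]
If $y_{k-2}\notin B_*$, the error in \eqref{eq:period} raises $D$ by at most
\[
C\eps r_k\Delta(y_{k-2})^\alpha\le C\eps\eta_k|\nabla D(y_{k-2})|^2,
\]
where $C$ does not depend on $\eps$. If $y_{k-2}\in B_*$, there is no error. For small $\eps$ we get
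\begin{equation}\label{eq:capture}
D(y_{k+2})\le D(y_{k-2})-\tfrac14\eta_k|\nabla D(y_{k-2})|^2.
\end{equation}
Along write times, $D(y_{k+2})$ thus decreases, and a subsequence of $y_{k+2}$ converges to a critical point of $D$. This point is not $y_*$, since the iterates differ from $y_*$ and nearby values of $D$ lie strictly below $D(y_*)$. So $D(y_{k+2})\to0$. Near $\Lambda$ we have $|\nabla D|^2\asymp D^{2\alpha/(1+\alpha)}$, and \eqref{eq:capture} now contradicts \eqref{eq:extinct}.

\medskip\noindent\textbf{Step 9: The planar point circulates forever.}
Let $k$ be a late write time with $\widehat y_{k-4}=\gamma(t)$. Then $|y_{k-2}-\gamma(t)|\le2\eps r_k$. Four free steps keep this point within $C\eps^{\alpha^4}r_k$ of $\gamma(t)$, with $C$ independent of $\eps$. For small $\eps$, Lemmas~\ref{lem:snow} and~\ref{lem:advance} give
\[
\widehat y_k=\gamma(t'),\qquad\tfrac12r_k^{1+\alpha}\le t'-t\le\tfrac32r_k^{1+\alpha}.
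\]
By Step 8 and induction, this holds at all late write times. Recall that $\sum r_k^{1+\alpha}$ diverges along these times. There is therefore a nondecreasing real sequence $t_k\to\infty$, with $t_{k+1}-t_k\to0$, such that $y_k=\gamma(t_k)+o(1)$ along all indices. In particular,
\[
\mu(y_k)=\sin(2\pi t_k/3)+o(1).
\]

\medskip\noindent\textbf{Step 10: The last coordinate cannot stay stationary.}
By \eqref{eq:E} and $\rho_k\to0$,
\[
\partial_wF(x_k)=\delta\bigl(U'(w_k)-m'(w_k)\mu(y_k)\bigr)+o(1).
\]
This is $O(1+|w_k|^\alpha)$. When $|w_k|\ge2$, it has the sign of $w_k$ and magnitude at least $3\delta$. Hence $(w_k)$ is bounded and $w_{k+1}-w_k\to0$. Together with Steps 5, 6 and 9, this shows that $(x_k)$ is bounded.

Suppose that $|\partial_wF(x_k)|\le\delta/4$ for all large $k$. Then eventually $|w_k|<2$ and
\begin{equation}\label{eq:cubic}
\bigl|w_k^3-w_k-\sin(2\pi t_k/3)\bigr|\le\tfrac13.
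\end{equation}
Take a late stretch of indices on which the sine increases monotonically from $-1+o(1)$ to $1-o(1)$. Since $|w^3-w|<\frac12$ on $[-1,1]$, we have $w_k<-1$ at its start and $w_k>1$ at its end. So the stretch contains indices $i<j$ with $w_i=-\frac12+o(1)$ and $w_j=\frac12+o(1)$. At these indices $w^3-w$ equals $\frac38+o(1)$ and $-\frac38+o(1)$, respectively. By \eqref{eq:cubic}, the sine is positive at $i$ and negative at $j$. This contradicts its monotonicity.

Thus $\limsup|g_k|\ge c_1:=\delta/4$. By Lemma~\ref{lem:basic}(b), $F(x_k)$ does not converge.\qed

\subsection{Proof of Corollary~\ref{cor:iff}}

Assume \eqref{eq:sum}. By Lemma~\ref{lem:basic}(a), $F(x_k)+C\sum_{j\ge k}\eta_j^q$ is nonincreasing. So $F(x_k)$ converges, the iterates are bounded by coercivity, and Lemma~\ref{lem:basic}(b) applies.

If $\sum\eta_k<\infty$, take $F(x)=\sqrt{1+|x|^2}$ and $|x_0|>1+\sum\eta_k$. Then $|x_k|>1$ for all $k$, so $g_k\not\to0$.

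If $\sum\eta_k^q=\infty$, then Theorem~\ref{thm:plane} applies to arbitrarily late windows. Since the schedule is bounded, it gives $\limsup|g_k|>0$. For $d>2$, add $|x'|^{1+\alpha}$ in the remaining variables $x'$.\qed

\subsection{Proof of Corollary~\ref{cor:gap}}

The adaptive rule satisfies $F(x_{k+1})\le F(x_k)-c|g_k|^{(1+\alpha)/\alpha}$; see the proof of \cite[Theorem 1]{AH}. Summing gives both (i) and (ii).

Now let a bounded schedule satisfy (i) with constant $A$. For large $K$, put $\eps=2AK^{-\alpha/(1+\alpha)}$ and consider
\[
F(x)=f(x^1)+f(x^2),\qquad f(t)=\int_0^{|t|}\min\{s^\alpha/4,\eps\}\,ds,\qquad x_0=(1/\eps,0).
\]
This pair lies in $\mathcal P$. If $\sum_{k<K}\eta_k\le1/(2\eps^2)$, then $|g_k|=\eps$ for all $k<K$, which contradicts (i). Hence
\[
\sum_{k<K}\eta_k\ge cK^{2\alpha/(1+\alpha)}=cK^{1-1/q}.
\]
If $\sum\eta_k^q$ were finite, H\"older's inequality applied to the tails would give $\sum_{k<K}\eta_k=o(K^{1-1/q})$. So $\sum\eta_k^q=\infty$.

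Take $F$ and $X$ from Theorem~\ref{thm:plane}, and choose $C$ so that $(F/C,x_0)\in\mathcal P$ for all $x_0\in X$. Applying that theorem to the schedule $(\eta_k/C)$ gives a pair in $\mathcal P$ on which $(\eta_k)$ violates (ii).\qed

\end{document}
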